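# WORST-CASE TAILS AND ALMOST SURE RATES FOR WEIGHTED EMPIRICALS OF INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be independent with distribution functions $F_j$, and let $D_n=\sup_x\max_{N\le n}|\sum_1^N w_j(I_{[X_j\le x]}-F_j(x))|$. For weights of one sign we determine the supremum of $P[D_n\ge a]$ over the $F_j$, within absolute constant factors, for every $n$ and $a$. For weights of both signs the upper bound carries an extra square root factor, which cannot be omitted. For any real weights and any nondecreasing $a_n\to\infty$ we find the largest possible almost sure value of $\limsup D_n/a_n$. We also extend the convergence half of Chung's upper class test to $D_n$.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables and $w_1,w_2,\dots$ real numbers. Put $Y_j(x)=I_{[X_j\le x]}$, $F_j(x)=P[X_j\le x]$, $W_n=\sum_1^n|w_j|$, $s_n^2=\sum_1^nw_j^2$, and

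$$Z_N(x)=\sum_1^Nw_j(Y_j(x)-F_j(x)),\qquad D_n=\sup_x\max_{N\le n}|Z_N(x)|.$$

Singh (1975) also admits convex combinations of $Z_N(x)$ and $Z_N(x-)$, which does not change $D_n$. He showed that, for $a\ge s_n$,

$$P[D_n\ge a]<4e^2\,aW_ns_n^{-2}\exp(-2a^2/s_n^2).\tag{1}$$

His theorem states that $D_n=O(a_n)$ w.p. 1 if $a_n\ge s_n$ and the right side of (1) is summable at $a=a_n$.

More is now known when $w_j\equiv1$. For identically distributed variables, Massart (1990) found the best constant in the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), and Reeve (2024) proved a version with the Kullback–Leibler exponent. With the comparison of Bretagnolle (1981), these results give $P[\sup_x|Z_n(x)|>a]\le2e\exp(-2a^2/n)$ for arbitrary $F_j$; see Périer et al. (2026). Alexander (1984) treats general classes of functions. For general weights, Marcus and Zinn (1984) obtained exponential bounds by symmetrization and deduced bounded laws of the iterated logarithm.

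We ask for the best bound and the best rate that hold for *given* weights and all distributions. To describe them, let

$$\psi(u,t)=\log(1+t(e^u-1))-ut,\qquad \ell(u)=\max_{0\le t\le1}\psi(u,t)=\log\frac{e^u-1}{u}+\frac{u}{e^u-1}-1,$$

with $\ell(0)=0$, and set

$$\Lambda_n(\theta)=\sum_1^n\ell(\theta w_j),\qquad\Lambda_n^*(a)=\sup_{\theta\ge0}\{\theta a-\Lambda_n(\theta)\},\qquad\pi_n(a)=e^{-\Lambda_n^*(a)}.$$

Then $\pi_n(a)\le\exp(-2a^2/s_n^2)$. For $0<a<W_n$ the supremum is attained at the unique root $\theta_n(a)$ of $\Lambda_n'(\theta)=a$. For positive $a\ge W_n$ we have $\pi_n(a)=0$.

The function $\ell$ was used by Rio (2013), whose Laplace transform estimate for bounded differences gives $P[D_n\ge ED_n+a]\le\pi_n(a)$. Since $ED_n$ can be of order $s_n$, this centering can cost a factor exponential in $a/s_n$. Theorem 2 removes the centering and supplies a lower bound. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

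**THEOREM 1.** *Let $w_1,w_2,\dots$ be real, and let $a_n>0$ be nondecreasing with $a_n\to\infty$.*

(i) *Put $N(b)=\#\{n:a_n\le b\}$ and*

$$\Gamma=\inf\Big\{g>0:\int_1^\infty\pi_{N(b)}(gb)\,\frac{db}{b}<\infty\Big\}\in[0,\infty].$$

*For every independent sequence $\{X_j\}$, $\limsup D_n/a_n\le\Gamma$ w.p. 1, and for some independent sequence equality holds w.p. 1. In particular, $D_n=O(a_n)$ w.p. 1 for every independent sequence if and only if $\Gamma<\infty$.*

(ii) *If $a_n\ge s_n$ for all $n$ and the weights are of one sign, then for every $m$*

$$P[D_n\ge a_n\text{ for some }n\ge m]\le C\sum_{n\ge m}\{\pi_n(a_n)-\pi_n(a_{n+1})\}.\tag{2}$$

*For weights of arbitrary signs, (2) holds with $\pi_n(a)$ replaced by $\exp(-2a^2/s_n^2)$. In either case, if the series converges, then w.p. 1 $D_n<a_n$ for all large $n$.*

For $\theta>0$, let $J(\theta)$ be the smaller of $\#\{j\le n:\theta w_j>\frac13\}$ and $\#\{j\le n:\theta w_j<-\frac13\}$. Thus $J\equiv0$ for weights of one sign.

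**THEOREM 2.** *For all real $w_1,\dots,w_n$ and $0<a<W_n$,*

$$c\,\pi_n(a)\le\sup_{F_1,\dots,F_n}P[D_n\ge a]\le C\{1+J(\theta_n(a))\}^{1/2}\pi_n(a).\tag{3}$$

*The probability vanishes for positive $a\ge W_n$. For all real weights and all $a>0$,*

$$P[D_n\ge a]\le C\exp(-2a^2/s_n^2).\tag{4}$$

## 2. Proofs of the theorems

We record some facts about $\ell$, deduce Theorem 1 from Theorem 2, and then prove Theorem 2.

For $u\ne0$ write $\beta=e^u-1$, $\gamma=1-e^{-u}$ and $p=p(u)=1/u-1/\beta$. A subscript $j$ will mean that $u=u_j$. Direct calculation gives

$$1+\beta p=\frac\beta u,\qquad\frac{\partial\psi}{\partial t}(u,t)=\frac{u\beta(p-t)}{1+\beta t},\qquad\ell(u)=\psi(u,p),\qquad\ell'(u)=up(1-p).\tag{5}$$

Also $p(-u)=1-p(u)$, and

$$p<\tfrac12,\qquad\gamma/2\le up\le u\wedge1\qquad(u>0).\tag{6}$$

The lower bound for $up$ is equivalent to $\sinh u\ge u$.

With $y=u/2$ we have $\ell(u)=\log(y^{-1}\sinh y)+y\coth y-1$. Hence $\ell$ is even, and $\ell(u)<y^2/6+y^2/3=u^2/8$ for $u\neq0$. As $u\to\infty$, $\ell(u)=u-\log u-1+o(1)$. Further,

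$$4\ell''(u)=(y^{-2}-\sinh^{-2}y)+2(y\coth y-1)\sinh^{-2}y>0,$$

while $\ell''(0)=\frac14$ and $u^2\ell''(u)\to1$ at infinity. Therefore

$$c(u^2\wedge1)\le u^2\ell''(u)\le C(u^2\wedge1).\tag{7}$$

Put $K(\theta)=\sum_1^n(\theta^2w_j^2\wedge1)$. By (7), $u\ell'(u)-\ell(u)\ge c(u^2\wedge1)$. At $\theta=\theta_n(a)$ we thus have $J(\theta)\le9K(\theta)\le C\Lambda_n^*(a)$. By convexity, $\Lambda_n^*(\rho a)\ge\rho\Lambda_n^*(a)$ for $\rho>1$. So Theorem 2 implies

$$P[D_n\ge\rho a]\le C_\rho\,\pi_n(a)\qquad(a>0,\ \rho>1),\tag{8}$$

where $C_\rho$ depends only on $\rho$.

**PROOF OF THEOREM 1(i).** Note that $\pi_n(a)$ is nondecreasing in $n$ and nonincreasing in $a$. If $g>\Gamma$ and $\rho>1$, it follows that $\sum_k\pi_{N(\rho^k)}(g\rho^{k+1})<\infty$. By (8) and the Borel–Cantelli lemma, w.p. 1 $D_{N(\rho^k)}<g\rho^{k+2}$ for large $k$. Hence $\limsup D_n/a_n\le g\rho^3$, which proves the upper bound.

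For the converse we use blocks, as in the classical law of the iterated logarithm. Let $0<g<g_1<g_2<\Gamma$, and take $\rho>1$ with $\rho g_2<\Gamma$. Divergence of the integral at $\rho g_2$ gives $\sum_i\pi_{N(\rho^i)}(g_2\rho^i)=\infty$. Choose an integer power $R>2$ of $\rho$ such that

$$g(1+1/R)\le g_1\le g_2(1-2/R).$$

Restricting $i$ to a suitable residue class, we obtain $b_k=b_0R^k$ and $N_k=N(b_k)$, $k\ge1$, with $\sum_k\pi_{N_k}(g_2b_k)=\infty$. Put $N_0=0$. Let $\Lambda_{(k)}^*$ and $D_{(k)}$ be the analogues of $\Lambda_n^*$ and $D_n$ for the block $N_{k-1}<j\le N_k$, and let $\mu_k=\Lambda_{(k)}^*(g_1b_k)\in(0,\infty]$.

The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates. Thus

$$\Lambda_{N_k}^*(g_2b_k)=\inf\Big\{\sum_{i\le k}\Lambda_{(i)}^*(|y_i|):\ \sum_{i\le k}y_i=g_2b_k\Big\}.$$

Since $\sum_{i\le k}2^{k-i}g_1b_i<g_2b_k$, every such decomposition has some $y_i\ge2^{k-i}g_1b_i$. By convexity,

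$$\pi_{N_k}(g_2b_k)\le\sum_{i\le k}\exp(-2^{k-i}\mu_i).$$

If $\sum e^{-\mu_i}$ were finite, then $\inf\mu_i>0$ and the right side would be summable in $k$. Hence $\sum e^{-\mu_k}=\infty$.

By the lower bound in (3), the distributions in each block can be chosen so that $\sum_kP[D_{(k)}\ge g_1b_k]=\infty$. We have $D_{(k)}\le D_{N_k}+D_{N_{k-1}}$ and $a_{N_k}\le b_k$. So, for large $k$, the event $[D_{(k)}\ge g_1b_k]$ implies $D_n\ge ga_n$ for $n=N_k$ or $n=N_{k-1}$.

Now let $g$ run through a sequence increasing to $\Gamma$. For each value, keep finitely many of its blocks, lying beyond all blocks kept earlier, whose events have total probability at least 1. Give the remaining $X_j$ arbitrary distributions. The events kept are independent, so w.p. 1 infinitely many occur. Thus $\limsup D_n/a_n\ge\Gamma$. ∎

**PROOF OF THEOREM 1(ii).** Let $\pi_n$ denote either of the two functions in the statement. In both cases $P[D_n\ge a]\le C\pi_n(a)$, and $\pi_n$ is nondecreasing in $n$. The function $-\log\pi_n$ is convex and vanishes at 0. Where it is finite, its derivative is $\theta_n(a)$ or $4a/s_n^2$, which is nonincreasing in $n$.

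Put $r_n=\pi_n(a_{n+1})/\pi_n(a_n)$, with $0/0=0$. Since $-\log\pi_n(a_n)\ge2$, convexity gives $r_n\le(a_n/a_{n+1})^2$. We can therefore cut $\{m,m+1,\dots\}$ into consecutive finite blocks, ending each as soon as the product of its $r_n$ is at most $\frac12$.

For a block $\{i,\dots,k\}$, monotonicity of the derivative gives

$$\pi_k(a_k)\ge\pi_k(a_i)\,r_i\cdots r_{k-1}\ge\tfrac12\pi_k(a_i).$$

So the probability that $D_n\ge a_n$ somewhere in the block is at most $P[D_k\ge a_i]\le C\pi_k(a_k)$. Let $k'$ be the end of the next block. Since $\pi_{n+1}(a_{n+1})\ge r_n\pi_n(a_n)$,

$$\sum_{n=k}^{k'}\pi_n(a_n)(1-r_n)\ge\pi_k(a_k)(1-r_k\cdots r_{k'})\ge\tfrac12\pi_k(a_k).$$

Each $n$ occurs in at most two of these sums, and (2) follows. ∎

The proof of Theorem 2 needs two lemmas. The first is a form of the symmetrization argument of Marcus and Zinn (1984).

**LEMMA 1.** *Let $\xi_1,\dots,\xi_n$ be independent, bounded, nonnegative, nondecreasing processes on a finite totally ordered set, with final values $B_j$. For any constants $\eta_j=\pm1$,*

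$$E\exp\max_t\sum\eta_j(\xi_j(t)-E\xi_j(t))\le2\prod E\cosh2B_j.$$

**PROOF.** Let $\varepsilon_j$ be independent random signs. By symmetrization, the left side is at most $E\exp(2\max_t\sum\varepsilon_j\xi_j(t))$. Given the processes, draw independent $T_j$ with distribution functions $\xi_j/B_j$, taking $T_j$ arbitrary if $B_j=0$. By Jensen's inequality, replacing $\xi_j(t)$ by $B_jI_{[T_j\le t]}$ can only increase the expectation.

Given the $B_j$ and $T_j$, the maximum is now over partial sums of independent symmetric variables. By Lévy's inequality it is stochastically at most $|\sum\varepsilon_jB_j|$. The bound $e^{2|y|}\le2\cosh2y$ completes the proof. ∎

**LEMMA 2.** *If $u_j\ge-\frac13$ for all $j$, then for every real $y$*

$$P\Big[\sup_x\sum_1^nu_j(Y_j(x)-F_j(x))\ge y\Big]\le C\exp\Big(\sum_1^n\ell(u_j)-y\Big).$$

**PROOF.** Discard the zero $u_j$. We may take $Y_j(x)=I_{[U_j\le F_j(x)]}$ with $U_j$ independent and uniform on $(0,1)$. Put $S(\mathbf t)=\sum u_j(I_{[U_j\le t_j]}-t_j)$. By right continuity it suffices to bound $P[\max_TS>y]$ for finite sets $T\subset[0,1]^n$ that are totally ordered coordinatewise. Replacing $t_j$ by $t_j\vee\epsilon$ and letting $\epsilon\to0$, we may suppose that $T\subset(0,1]^n$.

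*The partition.* Singh cuts the line according to mass. We cut $T$ according to how far the log Laplace transform falls below its maximum. Define

$$\sigma(\mathbf t)=\sum_j\int_{p_j}^{t_j}\Big|\frac{\partial\psi}{\partial t}(u_j,s)\Big|\,ds,$$

where the integrals are oriented. This function is nondecreasing along $T$, and by (5)

$$\sum\psi(u_j,t_j)\le\sum\ell(u_j)-|\sigma(\mathbf t)|.\tag{9}$$

For integers $k$, let $T_k=\{\mathbf t\in T:k\le\sigma(\mathbf t)<k+1\}$. Fix a nonempty $T_k$, with largest element $\mathbf t^0$ and smallest element $\mathbf t^1$. We shall show that

$$P[\max_{T_k}S>y]\le C\exp\Big(\sum\psi(u_j,t_j^0)-y\Big).\tag{10}$$

Since $|\sigma(\mathbf t^0)|\ge|k|-1$, the lemma follows from (9) and (10) by summing over $k$. Let $\Delta_j$ be the $j$th term of $\sigma(\mathbf t^0)-\sigma(\mathbf t^1)$, so that $\Delta_j\ge0$ and $\sum\Delta_j\le1$.

*A change of measure.* We omit $j$ when working with one coordinate. For $0<t\le t^0$ put

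$$\zeta(t)=\log^+\frac{t^0}{t\vee U},\qquad m(t)=\frac{\exp\{uI_{[U\le t]}+\gamma\zeta(t)\}}{1+\beta t^0}.$$

As $t$ decreases, $m(t)$ is a martingale of mean 1 for the $\sigma$-fields generated by $U\vee t$. Indeed, it is constant once $t<U$, and for $0<r<1$

$$E[m(rt)/m(t)\mid U\le t]=r^{1-\gamma}+e^{-u}\int_r^1z^{-\gamma}dz=1.$$

So $\prod m_j(t_j)$ is a martingale as $\mathbf t$ descends $T_k$. Let $Q$ have density $\prod m_j(t_j^1)$. The $U_j$ remain independent under $Q$. We have

$$e^{S(\mathbf t)}=\exp\Big\{\sum\psi(u_j,t_j^0)+G(\mathbf t)\Big\}\prod m_j(t_j),\qquad G(\mathbf t)=\sum\{u_j(t_j^0-t_j)-\gamma_j\zeta_j(t_j)\}.$$

Stopping at the first $\mathbf t$ with $S(\mathbf t)>y$, we see that (10) follows from

$$E_Q\exp\max_{T_k}G\le C.\tag{11}$$

Put $q=t^0e^u/(1+\beta t^0)$. For $t^1\le t\le t^0$ we have $Q[U\le t]=q(t/t^0)^{1-\gamma}$. Hence, for continuously differentiable $f$ with $f(0)=0$,

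$$E_Qf(\zeta(t))=q\int_{t/t^0}^1f'(\log(1/z))\,z^{-\gamma}dz.\tag{12}$$

*Two estimates in terms of $\Delta$.* Put $d=t^0-t^1$, $\kappa=u\beta/(1+\beta t^0)>0$ and $A=\int_{t^1}^{t^0}|s-p|\,ds$. As $u\ge-\frac13$, we have $1+\beta s\le2(1+\beta t^0)$ on the range of integration. So (5) gives $\kappa A\le2\Delta$.

Clearly $d^2\le4A$. Comparison with the midpoint of the interval gives $d|t^0-p|\le A+d^2/2\le3A$. Consequently $pd^2/t^0\le d^2+d|t^0-p|\le7A$.

Also $0<\gamma/u\le3p$. For $u>0$ this follows from (6). For $u<0$ it follows from $p>\frac12$ and $|\gamma|\le\frac32|u|\le\frac12$. Thus

$$\kappa d|t^0-p|\le6\Delta,\qquad q\gamma^2\Big(\frac d{t^0}\Big)^2=\frac\gamma u\cdot\frac{\kappa d^2}{t^0}\le42\Delta.\tag{13}$$

*Proof of (11).* Let $\eta$ be the sign of $u$. Put $\xi=1-e^{-\gamma\zeta}$ if $u>0$, and $\xi=|\gamma|\zeta$ if $u<0$. This process is nonnegative and grows as $t$ decreases. In both cases

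$$\gamma\zeta\ge\eta\xi\ge1-e^{-\gamma\zeta}.$$

By (12), $E_Q(1-e^{-\gamma\zeta(t)})=\beta(t^0-t)/(1+\beta t^0)$. Therefore, by (5) and (13),

$$u(t^0-t)-\eta E_Q\xi(t)\le\kappa(t^0-t)(t^0-p)\le6\Delta.$$

Summing over coordinates,

$$G(\mathbf t)\le6-\sum\eta_j\{\xi_j(t_j)-E_Q\xi_j(t_j)\}.\tag{14}$$

It remains to estimate $B=\xi(t^1)$. Write $r=t^1/t^0$, and note that $\int_r^1\log(1/z)\,dz\le(1-r)^2$. If $u>0$, then $B\le1$, and (12) gives

$$E_Q\cosh2B-1\le3E_QB^2=6q\gamma\int_r^1(1-z^\gamma)\,dz\le6q\gamma^2(1-r)^2.$$

If $u<0$, use (12) with $\sinh v\le ve^v$ and $|\gamma|\le\frac12$ to get

$$E_Q\cosh2B-1\le4q\gamma^2\int_r^1z^{-1/2}\log(1/z)\,dz=16q\gamma^2\int_{\sqrt r}^1\log(1/z)\,dz\le16q\gamma^2(1-r)^2.$$

By (13), $\prod E_Q\cosh2B_j\le\exp(C\sum\Delta_j)\le C$. Lemma 1 and (14) now give (11). ∎

**PROOF OF THEOREM 2: THE UPPER BOUNDS.** Fix any $\theta>0$. Put $u_j=\theta w_j$ and $V_N=\sup_x\theta Z_N(x)$. We use the reflection employed by Singh: replacing every $(X_j,w_j)$ by $(-X_j,-w_j)$ leaves $V_N$ unchanged. So we may assume that $J=J(\theta)$ is the number of $u_j<-\frac13$.

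Write $V_n\le V'+V''$, where $V''$ is the supremum formed from these $J$ indices and $V'$ is formed from the others. Suppose that $J\ge1$, and let $f(z)=\sum\ell(zu_j)$, summed over the $J$ indices. By reflection and Lemma 2,

$$P[V''\ge y]\le Ce^{f(z)-zy}\qquad(z>0).$$

By (7), $f''\le CJ$ on $[\frac12,\frac32]$. Taking $z=1\pm\epsilon$ with $\epsilon=\frac12J^{-1/2}$ gives

$$e^yP[V''\ge y]\le C\exp\{f(1)-\epsilon|y-f'(1)|\}.$$

Integrating over $y$, we get $Ee^{V''}\le CJ^{1/2}e^{f(1)}$. Now condition on $V''$ and apply Lemma 2 to $V'$. For every $J\ge0$ we obtain

$$P[V_n\ge y]\le C(1+J)^{1/2}e^{\Lambda_n(\theta)-y}.$$

As a supremum of martingales, $V_N$ is a submartingale in $N$. By Doob's inequality,

$$P[\max_{N\le n}V_N\ge\theta a]\le E(V_n-\theta a+1)^+=\int_{\theta a-1}^\infty P[V_n\ge y]\,dy.$$

Applying this also to the weights $-w_j$, we find that

$$P[D_n\ge a]\le C\{1+J(\theta)\}^{1/2}e^{\Lambda_n(\theta)-\theta a}\qquad(\theta>0).\tag{15}$$

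The choice $\theta=\theta_n(a)$ gives the upper bound in (3). For $a\ge W_n$, let $\theta\to\infty$. Finally, $u^2/8-\ell(u)\ge c$ for $|u|\ge\frac13$, so $\Lambda_n(\theta)\le\theta^2s_n^2/8-cJ(\theta)$. The choice $\theta=4a/s_n^2$ then gives (4).

**THE LOWER BOUND.** Discard the zero weights. Put $\theta=\theta_n(a)$, $u_j=\theta w_j$ and $K=K(\theta)$. Let $M$ be a large absolute constant, fixed below.

*Case 1: $K\ge4M^2$.* Let $\sum_+$ denote summation over the positive $u_j$. Changing all signs if necessary, assume that $\sum_+(u_j^2\wedge1)\ge K/2$. Put $\delta=MK^{-1/2}\le\frac12$. Choose distributions such that, on $[1-\delta,1+\delta]$,

$$F_j(x)=p_jx\quad\text{if }u_j>0,\qquad F_j(x)=p_j\quad\text{if }u_j<0.$$

This is possible by (6). On this interval define

$$m(x)=\prod_j\frac{(1+\beta_jp_j/F_j(x))^{Y_j(x)}}{1+\beta_jp_j}.$$

This is the reverse martingale used by Reeve (2024), with a separate parameter for each observation. It is positive and has mean 1. The martingale property, as $x$ decreases, follows from $P[X_j\le x'\mid X_j\le x]=F_j(x')/F_j(x)$ for $x'<x$.

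Let $Q$ have density $m(1-\delta)$. Under $Q$ the $X_j$ are independent, and

$$E_QY_j(x)=\frac{F_j(x)+\beta_jp_j}{1+\beta_jp_j}.$$

By (5), either this probability or its complement is at most $|u_j|/(e^{|u_j|}-1)$. Using (5) again and $\Lambda_n'(\theta)=a$, we get

$$E_Q\theta Z_n(x)=\theta a-(x-1)\sum\nolimits_+(u_jp_j)^2,\qquad\operatorname{Var}_Q\theta Z_n(x)\le CK.\tag{16}$$

By (6), $\sum_+(u_jp_j)^2\ge cK$. By Chebyshev's inequality, we can fix $M$ so that

$$Q[Z_n(1+\delta)<a<Z_n(1-\delta)]\ge\tfrac34.\tag{17}$$

On our interval $Z_n$ has a fixed negative slope and, w.p. 1, only upward jumps. On the event in (17) it therefore takes the value $a$ exactly. The points where this can happen lie in a finite nonrandom set $T$, with at most one point for each value of $(Y_1(x),\dots,Y_n(x))$. Let $\tau$ be the largest $x\in T$ with $Z_n(x)=a$. By optional stopping,

$$P[D_n\ge a]\ge P[\tau\text{ exists}]=E_Q[1/m(\tau);\ \tau\text{ exists}].\tag{18}$$

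Now $\log m(x)=\theta Z_n(x)-\Lambda_n(\theta)+H(x)$, where

$$H(x)=\sum\nolimits_+\{u_jp_j(x-1)+h_j(x)Y_j(x)\},\qquad h_j(x)=\log\{1+\gamma_j(x^{-1}-1)\}.$$

For $u_j>0$ we have $h_j(x)\le\gamma_j(x^{-1}-1)$ and $E_QY_j(x)=u_jp_j(1+x/\beta_j)$. Hence

$$E_QH(x)\le\frac{(x-1)^2}{x}\sum\nolimits_+u_jp_j\gamma_j\le2\delta^2K=2M^2.$$

Moreover, $h_j$ is decreasing and $|h_j|\le2\gamma_j\delta$. So

$$h_jY_j=2\gamma_j\delta Y_j-(2\gamma_j\delta-h_j)Y_j$$

is a difference of two nonnegative nondecreasing processes, each bounded by $4\gamma_j\delta$. Since $\sum_+\gamma_j^2\delta^2\le M^2$, Lemma 1 bounds the exponential moment of each of the two centered maxima by $2e^{32M^2}$. By Markov's inequality, $Q[\max_TH>C]\le\frac14$ for a suitable $C$. Combining this with (17) and (18),

$$P[D_n\ge a]\ge\tfrac12e^{-C}\pi_n(a).$$

*Case 2: $K<4M^2$.* Given $L>0$, choose $\theta'>\theta$ with $\theta'(\Lambda_n'(\theta')-a)=L$. If $\theta'\le2\theta$, then $K(\theta')\le16M^2$. Otherwise (7) gives

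$$L\ge\theta'\{\Lambda_n'(\theta')-\Lambda_n'(\theta'/2)\}\ge cK(\theta').$$

Thus $K(\theta')\le C(1+L)$ in either case.

Take $F_j(1)=p(\theta'w_j)$, and let $Q$ have density $\exp\{\theta'Z_n(1)-\Lambda_n(\theta')\}$. As in (16), under $Q$ the variable $\theta'(Z_n(1)-a)$ has mean $L$ and variance at most $C(1+L)$. For a large absolute constant $L$, it lies in $[0,2L]$ with $Q$-probability at least $\frac12$. Hence

$$P[D_n\ge a]\ge\tfrac12\exp\{\Lambda_n(\theta')-\theta'a-2L\}\ge\tfrac12e^{-2L}\pi_n(a).$$

This completes the proof of Theorem 2. ∎

## 3. Remarks

Singh's hypotheses imply $\sum\exp(-2a_n^2/s_n^2)<\infty$. By (4), this weaker condition already gives $D_n<a_n$ eventually w.p. 1, with no monotonicity of $a_n$. The argument also applies to triangular arrays of weights and variables, with independence within rows. If each row of weights is of one sign, (3) and the two Borel–Cantelli lemmas give an exact criterion: $D_n<a_n$ eventually w.p. 1 for every such array of variables if and only if $\sum\pi_n(a_n)<\infty$. For necessity, take the rows independent.

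For arbitrary real weights, let $a_n=\lambda_ns_n\uparrow\infty$ with $\lambda_n\ge1$. Summation by parts bounds the second series of Theorem 1(ii) by $1+\sum\{\exp(-2a_n^2/s_n^2)-\exp(-2a_n^2/s_{n-1}^2)\}$. It therefore converges if

$$\sum_n\min\Big(1,\frac{\lambda_n^2w_n^2}{s_n^2}\Big)e^{-2\lambda_n^2}<\infty.\tag{19}$$

When $w_j\equiv1$, (19) is equivalent to $\sum n^{-1}\lambda_n^2e^{-2\lambda_n^2}<\infty$. For a common continuous distribution and $\lambda_n\uparrow\infty$, Chung (1949) showed this to be necessary and sufficient for $\sup_x|Z_n(x)|\le\lambda_nn^{1/2}$ to hold eventually w.p. 1. For any weights with $s_n\to\infty$ and any $\epsilon>0$, (19) shows that w.p. 1

$$D_n^2<\tfrac12s_n^2\{\log\log s_n^2+(2+\epsilon)\log\log\log s_n^2\}\quad\text{for all large }n.\tag{20}$$

The difference between $\ell(u)$ and $u^2/8$ can change even the leading constant. Take $w_j=\exp(j/\log j)$ and $a_n=w_n\log n$ for large indices, and let $\Phi(y)=\int_0^y\ell(u)u^{-1}du$. Riemann sums give $\Lambda_n(y/w_n)\sim\Phi(y)\log n$. Hence $\pi_n(ga_n)=n^{-\Phi^*(g)+o(1)}$ for $0<g<1$, where $\Phi^*$ is the conjugate of $\Phi$. As $\log(a_{n+1}/a_n)\sim1/\log n$, we obtain

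$$\Gamma=\inf_{y>0}\frac{1+\Phi(y)}y<\frac12.$$

Here (20) gives only $\limsup D_n/a_n\le\frac12$.

The exponent $\frac12$ of $1+J$ in (3) cannot be lowered. For $0<b<1$, take $k$ variables of weight $1$, uniform on $[0,1]$, and $k$ of weight $-1$, uniform on $[b-1,b]$. With probability $b^{2k}/\binom{2k}k$, all of them fall in $(0,b)$ with the first group to the left of the second. In that event $D_{2k}\ge a=2k-kb$. The choice $\theta=2/b$ shows that $\pi_{2k}(a)\le(1+o(1))(b/2)^{2k}$ as $b\to0$. For small $b$, therefore, $J=k$ and

$$P[D_{2k}\ge a]/\pi_{2k}(a)\ge(1+o(1))\,4^k\Big/\binom{2k}k>k^{1/2}.$$

We have not tried to optimize the constants. For equal weights, the inequalities cited in Section 1 have much better numerical constants than our proof yields. We leave open the best constants in (3) and (4), and a converse to Theorem 1(ii) for general weights.
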